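\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}

\title{\bf False positives in split-sample screening:\\
a proof by two random draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
\noindent Screening is often the first step in analyzing data with far
more predictors than observations, and it usually lets through many
irrelevant variables. \citet{FSW09} proposed screening two halves of the
sample separately and keeping the variables chosen by both. Under an
exchangeability condition, they bounded the probability that $r$ or more
irrelevant variables survive. In this note, we give a simpler proof of
their theorem. We draw $r$ variables at random from each of the two
screened sets, and ask whether the draws consist of the same irrelevant
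variables. The probability of such a match has an immediate lower bound
and an immediate upper bound, and comparing them gives the theorem. The
argument applies equally to a split into any number of groups.

\vskip 4mm
\noindent {\bf Mathematics Subject Classification:} 62J99, 60C05.

\noindent {\bf Keywords and Phrases:} Exchangeability, false positives,
feature screening, sample splitting.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

In genomics, imaging and many other fields, a study may record thousands
of predictors on only a few hundred subjects. A common way to proceed is
to score the $p$ predictors one at a time and retain the best $d$ of them
for closer study. This is the Sure Independence Screening (SIS) method of
\citet{FL08}. Together with its iterated form, ISIS, it was carried over
to general loss functions by \citet{FSW09}.

Since $d$ is chosen generously, most of the retained variables may be
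irrelevant. To remove them, \citet{FSW09} intersect the sets obtained from
two halves of the sample. Their Theorem~1 states that, with $p^*$
exchangeable irrelevant variables, the intersection contains $r$ or more
of them with probability at most $\binom{d}{r}^2/\binom{p^*}{r}$. The
proof starts from a union bound over $r$-tuples of irrelevant variables,
rewrites it as a sum of squared inclusion probabilities, and bounds this
by a maximum times a sum. The sum is controlled by taking the expectation
of a counting inequality, and the maximum by a second use of the same
count.

The theorem is reviewed by \citet{FL10} and applied to survival data by
\citet{FFW10}. Simultaneous selection on disjoint subsamples also
underlies the error bounds for stability selection; see \citet{MB10},
\citet{SS13} and \citet{BDB16}. Those bounds concern the expected number
of false selections, which corresponds to $r=1$, and they too are obtained
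by summing powers of inclusion probabilities. For general $r$, the
original argument is the only earlier proof that we know of.

The aim of this note is to show that the bound can be read off from the
probability of a single event. Two random draws, one from each screened
set, can fall in $\binom{d}{r}^2$ ways, and this explains the numerator.
A draw has no preference among the $\binom{p^*}{r}$ sets of $r$ irrelevant
variables, and this explains the denominator. The device of choosing at
random from two short lists, so that an overlap between the lists becomes
a chance of exact agreement, is not ours. It is standard in the analysis
of two-prover games in complexity theory; see, for example, \citet{FE98}
and \citet{HA01}. Section~\ref{Sec:Method} describes the procedure and the
assumption, and Section~\ref{Sec:Main} gives the proof.

\section{Split-sample screening in a general framework}\label{Sec:Method}

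The data are $n$ independent copies of $(Y,X_1,\ldots,X_p)$, with $n$
even. Let $\cA\subseteq\{1,\ldots,p\}$ index the active variables, those
with non-zero coefficients in the true model. The indices in
$\cA^c=\{1,\ldots,p\}\setminus\cA$ are called inactive, and there are
$p^*=p-|\cA|$ of them. Throughout, $1\le r\le p^*$, and an $r$-subset is a
subset with $r$ elements.

\subsection{The procedure}

Given a loss function $L$, SIS scores the $j$th variable by
\[
\min_{\beta_0,\beta_j}\sum_i L(Y_i,\beta_0+X_{ij}\beta_j)
\]
and returns the indices of the $d$ lowest scores. ISIS alternates such
rankings with penalized fitting, and returns at most $d$ indices. We need
only two properties of these methods: they return at most $d$ indices, and
they make no use of the labels of the variables. In particular, ties are
understood to be broken at random, for instance by presenting the
variables to the algorithm in a fresh random order each time it is run.

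Divide the observations into two halves, independently of their values,
and run the method on each half separately. This produces independent
random sets $\hA^{(1)}$ and $\hA^{(2)}$, and the estimator of
\citet{FSW09} is
\[
\hA=\hA^{(1)}\cap\hA^{(2)}.
\]
We may suppose that $|\hA^{(1)}|=|\hA^{(2)}|=d$, since filling up a
smaller set with dummy indices $p+1,p+2,\ldots$ leaves $\hA\cap\cA^c$
unchanged.

\subsection{The exchangeability condition}\label{Sec:Exch}

The assumption of \citet{FSW09}, called exchangeability at level $r$, is
the following.
\begin{description}
\item[(A1)] The vectors $(Y,X_{\cA},X_{j_1},\ldots,X_{j_r})$, indexed by
the $r$-tuples $(j_1,\ldots,j_r)$ of distinct inactive indices, form an
exchangeable family. Here $X_{\cA}=(X_j)_{j\in\cA}$.
\end{description}
As in their proof, it is used only through its consequence that, for
$k=1,2$,
\begin{equation}\label{Eq:Sym}
P(B\subseteq\hA^{(k)})\ \text{ is the same for all $r$-subsets $B$ of }\cA^c.
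\end{equation}
They take this implication as evident; we check it for completeness. A
permutation of $\cA^c$ permutes the family in (A1), and every inactive
variable occurs in that family. Relabeling the inactive variables
therefore preserves the law of an observation, and hence of a half-sample.
As the method ignores labels, it also preserves the law of $\hA^{(k)}$.
Any $r$-subset of $\cA^c$ can be relabeled as any other, so
(\ref{Eq:Sym}) follows.

\section{Control of false positives}\label{Sec:Main}

\subsection{Splitting into two groups}

\begin{theorem}[\citealp{FSW09}]\label{thm1}
Under \textbf{(A1)} at level $r$, or merely under (\ref{Eq:Sym}),
\[
P(|\hA\cap\cA^c|\ge r)\;\le\;\frac{\binom{d}{r}^2}{\binom{p^*}{r}}
\;\le\;\frac{1}{r!}\Bigl(\frac{d^2}{p^*}\Bigr)^r.
\]
The second inequality holds whenever $d\le p^*$, and so in particular
under the original requirement $d^2\le p^*$.
\end{theorem}

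\begin{proof}
Let $r\le d$, since otherwise the first two terms vanish. Draw an
$r$-subset $U_1$ uniformly from $\hA^{(1)}$ and, independently, an
$r$-subset $U_2$ uniformly from $\hA^{(2)}$. Say that there is a
\emph{match} if $U_1=U_2\subseteq\cA^c$. The first inequality follows from
\begin{equation}\label{Eq:Match}
\frac{P(|\hA\cap\cA^c|\ge r)}{\binom{d}{r}^2}
\;\le\;P(\text{match})\;\le\;\frac{1}{\binom{p^*}{r}}.
\end{equation}
For the lower bound, when the two screened sets share $r$ inactive
indices, at least one of the $\binom{d}{r}^2$ equally likely pairs of
draws is a match. For the upper bound, $U_2$ is independent of $U_1$, and
by (\ref{Eq:Sym}) it is equally likely to be any of the $\binom{p^*}{r}$
$r$-subsets of $\cA^c$. Whichever of these $U_1$ may be, $U_2$ thus equals
it with probability at most $1/\binom{p^*}{r}$.

The second inequality is the product of
\[
\binom{d}{r}\le\frac{d^r}{r!}
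\qquad\text{and}\qquad
\frac{\binom{d}{r}}{\binom{p^*}{r}}
=\prod_{i=0}^{r-1}\frac{d-i}{p^*-i}\le\Bigl(\frac{d}{p^*}\Bigr)^r.
\qedhere
\]
\end{proof}

The two probabilistic inputs, independence of the halves and
(\ref{Eq:Sym}), are those of \citet{FSW09}. Indeed, their sum of squared
inclusion probabilities equals $\binom{d}{r}^2P(\text{match})$. The
simplification is that this sum never has to be formed or estimated. In
place of the union bound we exhibit one favorable pair of draws. In place
of the maximum-times-sum step, the counting inequality and its
expectation, we use only that each of $N$ equally likely outcomes has
probability at most $1/N$. Their auxiliary inequality
$(d-i)^2/(p^*-i)\le d^2/p^*$ is not needed either.

\subsection{Splitting into more groups}

\citet{FSW09} remark that better bounds are available when the sample is
split into $K>2$ groups and $\hA=\hA^{(1)}\cap\cdots\cap\hA^{(K)}$. The
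argument above supplies them at once. Make one draw from each screened
set, and say that there is a match if $U_1=\cdots=U_K\subseteq\cA^c$. The
draws can fall in $\binom{d}{r}^K$ ways, and a match requires each of
$K-1$ independent draws to equal $U_1$. Hence, under (A1) and for
$d\le p^*$,
\[
P(|\hA\cap\cA^c|\ge r)\;\le\;\frac{\binom{d}{r}^K}{\binom{p^*}{r}^{K-1}}
\;\le\;\frac{1}{r!}\Bigl\{\frac{d^K}{(p^*)^{K-1}}\Bigr\}^r.
\]
See \citet{BDB16} for related bounds on the expected number of false
positives with $K$ groups.

\subsection{Role of the assumptions}

Two conventions of Section~\ref{Sec:Method} are left implicit by
\citet{FSW09}, and the theorem is false without either of them. To see
this, take least-squares SIS with $d=r=1$, $n\ge 6$ and $p\ge 5$. Let
$Y,Z_1,Z_2$ be independent $N(0,1)$ variables. In both examples below the
predictors are independent of $Y$, so that $\cA$ is empty and the bound is
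$1/p$.

First, ties cannot be broken by label. If $X_1=\cdots=X_p=Z_1$, then (A1)
holds, but a rule that prefers the smallest index selects $X_1$ in both
halves with probability one.

Second, exchangeability in (A1) must have its usual meaning, that the
\emph{joint} law of the family is invariant under permutations. Equality
of the individual laws is not enough. If $X_1=Z_1$ and
$X_2=\cdots=X_p=Z_2$, then the pairs $(Y,X_j)$ all have the same law.
However, each half selects $X_1$ with probability $1/2$, so a false
positive occurs with probability at least $1/4>1/p$.

\end{document}
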